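\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}\newcommand{\A}{\mathcal A}\newcommand{\Sset}{\mathcal S}
\newcommand{\C}{\mathcal C}\newcommand{\BB}{\mathcal B}\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}\newcommand{\osc}{\operatorname{osc}}
\title{Minimax Regret of Gaussian Process Bandits\\ with Selectively Verified Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
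A Gaussian process bandit with selective verification has $T$ rounds and $M$ trusted labels. A label is informative only on an unknown set of states, which has probability $\rho$ and belongs to a known class. Matching bounds were known only for a finite family of coordinate signals. We treat the full RKHS ball of every kernel on a finite action set. We define a covering parameter $\nu$ of the class and obtain regret $\widetilde O(\rho T\sqrt{\gamma(N)/N})$, where $\gamma$ is the information gain and $N=T\nu(M/T)$. For every class, horizon and budget, this is minimax up to logarithms among policies that fix their audit rule in advance and adapt their actions and audit times freely. No factor depends on the size of the class. The rate is also minimax among all policies when $M=T$, when the horizon is long, and, for all $T$ and $M$, for small dictionaries, matroid classes and block classes. For submatrix classes, $N$ can be proportional to $\sqrt{TM}$. The converse rests on an induction that controls all posterior moments under adaptive sampling. We also determine the minimax threshold of every Gaussian combinatorial testing problem in dimension $n$ within a factor $O(\sqrt{\log n})$.
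\end{abstract}

\section{Introduction}

Trusted evaluation of a prompt or an agent is expensive, and many requests say nothing about which configuration is better. Wu \cite{wu} models this situation as a kernel bandit. The learner deploys an action, sees a cheap diagnostic state, and decides whether to buy the outcome. That outcome depends on the action only if the state lies in an unknown \emph{reliable set}.

The basic question is what it costs not to know this set. For signed coordinate signals of rank $d$ and height $\Delta$, Wu finds two answers. Small classes need about $d\tau^\star/\Delta^2$ audits, where $\tau^\star$ is the fractional hitting number of the class. The class of all subsets of a given size needs about $d(\tau^\star)^2/\Delta^2$ audits when states almost never repeat. That work gives no parameter explaining both answers, and it leaves aside the full RKHS ball and adaptive optimality in general.

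We show that the kernel and the reliability class separate. The class converts $T$ rounds and $M$ audits into $N$ \emph{effective samples}, and the kernel converts $N$ into an accuracy in the usual way:
\begin{equation}\label{eq:main}
\text{regret}\;\approx\;\rho\,T\sqrt{\gamma(N)/N},\qquad N=T\,\nu(M/T).
\end{equation}
The \emph{scan rate} $\nu$ measures the signal gained by pooling states, per unit of the description length needed to say which states to pool.

As an illustration, let a state be a pair consisting of a user group and a task type, and let the reliable set be an unknown submatrix. One can pool every audit, search for a good row, or audit a smaller matrix and search it for a good block. Each method is optimal for some horizons and budgets. We prove that no adaptive policy beats the best of the three by more than logarithms.

The paper makes four contributions.
\begin{itemize}[leftmargin=*,itemsep=2pt]
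\item A policy attains \eqref{eq:main} within one logarithm, for every kernel, state law, class, horizon and budget (Theorem~\ref{thm:upper}). It uses no signal dictionary.
\item A converse of the same generality matches this bound for policies with a fixed audit rule, and for all policies when $M=T$ (Theorem~\ref{thm:fixed}). The class may be exponentially large.
\item A second converse allows the audit rule to change in every round (Theorem~\ref{thm:adaptive}). It gives the whole tradeoff between time and labels for small dictionaries, matroid classes and block classes (Theorem~\ref{thm:laws}). Both of Wu's regimes are included.
\item The scan rate locates the detection threshold of every combinatorial testing problem in the sense of \cite{abdl}, within $O(\sqrt{\log n})$ (Theorem~\ref{thm:testing}).
\end{itemize}

\section{Related work}

\textbf{Selective verification.} The model, the hitting number, and the comparison with a null law of fair outcomes come from Wu \cite{wu}, the closest earlier work. Efroni et al.\ \cite{cbm} study reward-query budgets without a latent reliable set.

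\textbf{Kernel bandits.} Information gain was introduced to this area in \cite{srinivas}. Camilleri et al.\ \cite{camilleri} obtain regret $\widetilde O(\sqrt{T\gamma_T})$ from regularized designs and robust means. Ma and Scarlett \cite{ma} prove a nearly matching lower bound for general kernels. These results correspond to $\rho=1$ and $M=T$, and Lemma~\ref{lem:kernel} restates their constructions. Our elimination step tolerates bias in the manner of \cite{lsw}.

\textbf{Combinatorial testing and query complexity.} Detection of a set with elevated mean was studied in \cite{trail} and, for general classes, in \cite{abdl}. Sharp results are known for submatrices \cite{butucea,knight} and broad families of subgraphs \cite{elimelech}. See also \cite{apv} on the geometry of mean-shift detection. Query complexity has been studied for cliques with adaptive queries \cite{racz} and for general subgraphs with nonadaptive queries \cite{huleihel}. In our problem each observation is weak, sampling is adaptive, and arrivals limit how often each state can be sampled.

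\textbf{Covers, spread measures and replicas.} Our duality between scans and hard priors is modeled on the duality between fractional covers and spread measures \cite{small,fknp}. Lee et al.\ \cite{lee} use related thresholds for planted recovery. Weighting the $j$th vector of a list by $\sqrt{\log j}$ is familiar from Gaussian process theory \cite{talagrand}. Expressing likelihood moments through overlaps of independent replicas is also standard. The new step is the induction in Proposition~\ref{prop:key}, which uses posterior overlaps and posterior moments to bound one another along an adaptive trajectory.

\section{Problem formulation}

\subsection{Verification protocol and regret}
The action set $\A$ and state set $\Sset$ are finite. States are i.i.d.\ from a known law $\mu$ with $\mu_{\min}=\min_s\mu(s)>0$. A known class $\C$ consists of sets $C\subseteq\Sset$ with $\mu(C)=\rho>0$. The kernel is $k(a,a')=\ip{\phi(a)}{\phi(a')}$, normalized by $\max_a k(a,a)=1$. Its diameter is $D=\max_{a,a'}\norm{\phi(a)-\phi(a')}\le2$, and we assume $D>0$. For $0<B\le1/4$, the signal $u$ lies in the RKHS ball
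\[
\mathcal U=\{\ip{\phi(\cdot)}{\vartheta}:\norm{\vartheta}\le B\}.
\]

A \emph{gate} is a function $b:\Sset\to[0,1]$, and its \emph{mass} is $\mu(b)=\sum_s\mu(s)b(s)$. In round $t$ the learner uses the past and a random seed to choose an action $X_t$ and a gate $b_t$. The state $S_t$ is then revealed, and the round is audited with probability $b_t(S_t)$. This describes every rule for auditing after seeing the state. An audit reveals
\[
Y_t\sim\operatorname{Bern}\bigl(\tfrac12+\ind_C(S_t)\,u(X_t)\bigr).
\]
Put $Z_t=2Y_t-1$ in audited rounds and $Z_t=0$ otherwise. At most $M$ audits are allowed almost surely, where $1\le M\le T$. Write $\beta=M/T$. The regret is
\[
R_T=\rho\sum_{t=1}^T\bigl[\max_a u(a)-u(X_t)\bigr].
\]
Let $R^\star$ be the minimax expected regret over $(C,u)\in\C\times\mathcal U$.

A \emph{fixed-gate policy} draws a gate $b$ before the first round and uses $b_t=c_tb$. The scalars $c_t\in[0,1]$ and the actions may depend on the whole past. Algorithm~1 of \cite{wu} and the conditional Thompson sampling heuristic of that paper are of this type. Let $R^\star_{\rm fix}\ge R^\star$ be the minimax regret of these policies. If $M=T$, then $R^\star_{\rm fix}=R^\star$, since a policy can audit every round and ignore unwanted labels.

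Throughout, $c$ and $K$ denote positive universal constants that may change between lines. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides the factor $D$ and fixed powers of $\log(eT|\A||\Sset|/\rho)$. It never hides $\log|\C|$, which can be of order $|\Sset|$.

\subsection{Kernel geometry}
For a law $\lambda$ on $\A$, let $V_\lambda=\E_{a\sim\lambda}[\phi(a)\phi(a)^\top]$. For real $n>0$, define
\[
\gamma(n)=\max_\lambda\log\det(I+nB^2V_\lambda),\qquad \sigma(n)=\sqrt{\gamma(n)/n}.
\]
Thus $\gamma$ is the maximum information gain over fractional designs. Since $\gamma(n)$ increases and $\gamma(n)/n$ decreases,
\begin{equation}\label{eq:scale}
\sigma(n)/\sqrt{y}\le\sigma(yn)\le\sigma(n)\qquad(y\ge1).
\end{equation}
Write $\osc(u)=\max u-\min u$.

\begin{lemma}[Designs and hard signals; after \cite{camilleri,ma}]\label{lem:kernel}
Let $n>0$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
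\item Every nonempty $\A'\subseteq\A$ carries a law $\lambda$ and functions $(g_a)_{a\in\A'}$ such that $\E_\lambda[g_a^2]\le\gamma(n)$ and $|\E_\lambda[g_au]-u(a)|\le\sigma(n)$ for all $a\in\A'$ and $u\in\mathcal U$.
\item There is a finitely supported random $u\in\mathcal U$ with $\E[u(a)^2]\le1/n$ for all $a$ and, almost surely,
\[
\osc(u)\ge\frac{D\,\sigma(n)}{6\sqrt{1+\log(1+n)}}.
\]
\end{enumerate}
\end{lemma}
Appendix~\ref{app:kernel} includes the short proof.

\subsection{Scan rate and effective sample size}
For a gate $b$, let $\ip fg_b=\sum_s\mu(s)b(s)f(s)g(s)$. A \emph{filter} for $b$ is a function $w\ge0$ on $\Sset$ with $\norm w_b\le1$. Under this gate and action $a$, the variable $w(S_t)Z_t/2$ has mean $\ip w{\ind_C}_b\,u(a)$ and second moment at most $1/4$. A round is therefore worth $\ip w{\ind_C}_b^2$ ordinary bandit samples. The difficulty is that a good filter depends on $C$.

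\begin{definition}\label{def:scan}
A \emph{scan} is a gate $b$ together with a finite list of filters $w_1,w_2,\ldots$ for it. The scan \emph{covers $C$ at rate $z$} if
\[
\ip{w_j}{\ind_C}_b^2\ge z\log(ej)\quad\text{for some }j.
\]
The \emph{scan rate} $\nu=\nu(\beta)$ is the supremum of the $z$ for which some random scan, with gate mass always at most $\beta$, covers each $C\in\C$ at rate $z$ with probability at least $1/4$. The \emph{effective sample size} is $N=T\nu$.
\end{definition}

The scan rate does not involve the kernel. A constant gate and filter give $\nu\ge\beta\rho^2$, and Cauchy--Schwarz gives $\nu\le\beta$. We will also use a transfer rule. If $b'\ge yb$ with $y>0$, and $w$ is a filter for $b$, then $w'=\sqrt y\,wb/b'$ (with $0/0=0$) satisfies
\begin{equation}\label{eq:transfer}
\norm{w'}_{b'}\le1,\qquad \ip{w'}{\ind_C}_{b'}=\sqrt y\,\ip w{\ind_C}_b .
\end{equation}

\section{Selective Verification with Scan Designs}

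\subsection{Filter search and action elimination}
The policy first looks for a filter that carries signal and then eliminates actions using that filter. It never identifies $C$. A long search can occur only when $u$ is small, in which case the search is cheap.

Put $L=\log(e|\A|T)$. Take a random scan as in Definition~\ref{def:scan} with rate $\nu/2$, and draw $\lceil4L\rceil$ independent copies. Let $b$ be the average of their gates. Transfer all their filters to $b$ by \eqref{eq:transfer} with $y=1/\lceil4L\rceil$. Put $z=\nu/(2\lceil4L\rceil)$, and give a filter $w$ in position $j$ of its list the level $z_w=z\log(ej)$.

The routine $\texttt{Estimate}(\A',\eps)$ takes the design of Lemma~\ref{lem:kernel}(i) with $n=N$. It plays
\[
n_\eps=\bigl\lceil K_1\gamma(N)L/(z\eps^2)\bigr\rceil
\]
independent actions from that design under the gate $b$. For each filter $w$ and each $a\in\A'$, it returns a median-of-means estimate $\widehat m(w,a)$ of the mean of $w(S_t)g_a(X_t)Z_t/2$. The \emph{accuracy levels} are those of $B,B/2,B/4,\ldots$ that are at least $\eps_0=K_2L\sigma(N)$. The universal constants $K_1,K_2$ and the confidence parameters are fixed in Appendix~\ref{app:upper}.

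\begin{algorithm}[H]
\caption{\texttt{Scan-and-Eliminate}}\label{alg}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Search.} For each accuracy level $\eps$, in decreasing order, call $\texttt{Estimate}(\A,\eps)$. As soon as a filter satisfies $\max_a|\widehat m(w,a)|\ge\eps\sqrt{z_w}/4$, accept it and go to step~2. If none is accepted, set $\A'=\A$ and go to step~3.
\item \textbf{Eliminate.} Set $\A'=\A$. For each accuracy level $\eps$, starting again from $B$, call $\texttt{Estimate}(\A',\eps)$. With the accepted filter $w$, delete every $a$ such that $\widehat m(w,a)<\max_{a'\in\A'}\widehat m(w,a')-\eps\sqrt{z_w}/4$.
\item \textbf{Commit.} Play any action of $\A'$ without audits until round $T$.
\end{enumerate}
If the $M$th audit occurs earlier, stop auditing and play any action from then on.
\end{algorithm}

\subsection{Regret over the full RKHS ball}
\begin{theorem}[Achievable rate]\label{thm:upper}
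Algorithm~\ref{alg} is a fixed-gate policy with at most $M$ audits. For every $C\in\C$ and $u\in\mathcal U$,
\[
\E[R_T]\le K\rho T\,\sigma(N)\log(e|\A|T).
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Apart from the scale $\rho$, the states and the class enter only through $N$.

\section{Adaptive limits and tradeoffs between time and labels}

\subsection{Hard priors and adaptive indistinguishability}
A class that cannot be scanned quickly supports a prior under which every filter has subgaussian gain.

\begin{proposition}[Scan duality]\label{prop:dual}
There is a prior $\pi$ on $\C$ with the following property. For every gate $b$ of mass at most $\beta$, there is $\C_b\subseteq\C$ with $\pi(\C_b)\ge3/4$ such that
\[
\E_\pi\bigl[\ip w{\ind_C}_b^r\mid C\in\C_b\bigr]\le(72\nu r)^{r/2}
\]
for all filters $w$ for $b$ and all integers $r\ge1$.
\end{proposition}
Appendix~\ref{app:dual} constructs $\C_b$ by greedy deletion.

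This bound concerns only linear statistics. The main step is to show that it defeats every statistic, even under adaptive sampling. We allow the prior to discard sets that receive too much audit effort.

\begin{definition}\label{def:cert}
Let $\BB$ be a nonempty family of gates of mass at most $\beta$, closed under pointwise decrease. A \emph{certificate of level $z\ge\beta\rho^2$} for $\BB$ consists of a prior $\pi$ on $\C$ and \emph{charges} $\psi_C:\Sset\to[0,1/(\beta\rho^2)]$. Call $C$ \emph{light} for $b$ if $\ip{\psi_C}1_b\le1$. Call a tuple of states \emph{admissible} for $b$ if some light set contains all its entries. For every $b\in\BB$ we require:
\begin{enumerate}[label=(C\arabic*),itemsep=1pt]
\item $\E_\pi\ip{\psi_C}1_b\le1/200$.
\item For every filter $w$ for $b$ and every integer $r\ge1$,
\[
\sum_{(s_1,\ldots,s_r)\text{ admissible}}\pi\{C\ni s_1,\ldots,s_r\}\prod_{i=1}^r\mu(s_i)b(s_i)w(s_i)\le(zr)^{r/2}.
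\]
\end{enumerate}
\end{definition}
With zero charges, (C2) reads $\E_\pi\ip w{\ind_C}_b^r\le(zr)^{r/2}$.

Put $\ell=100+\lceil\log(|\Sset|/\rho^2)\rceil$. For a given policy, let $P_{C,u}$ be the law of the transcript, including the seed. Let $P_0$ be this law when $u=0$.

\begin{proposition}[Adaptive indistinguishability]\label{prop:key}
Take a certificate of level $z$ for $\BB$, any policy, and a signal with $\norm u_\infty\le1/(2\ell)$. Define
\[
v_t=2u(X_t),\qquad \bar b_t=10^6z\ell^2\sum_{i\le t}v_i^2b_i,\qquad
\mathcal X=\{\bar b_t\notin\BB\text{ for some }t\le T\}.
\]
Then every transcript event $F$ satisfies
\[
\E_{C\sim\pi}P_{C,u}(F)\le1.1\,P_0(F\cup\mathcal X)+0.07.
\]
\end{proposition}
Appendix~\ref{app:key} shows that the posterior weight of every $r$-tuple stays below $e^{2r}$ times its prior weight, up to a small floor. Because filters are nonnegative, this keeps the posterior subgaussian. A subgaussian posterior has small overlap between independent samples, and small overlap prevents any tuple from gaining more weight.

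\subsection{A matching converse for every reliability class}
\begin{theorem}[Minimax rate]\label{thm:fixed}
For every kernel, state law, class, horizon and budget,
\[
\frac{cD}{\ell\sqrt{\log(e+N)}}\;\rho T\sigma(N)\;\le\;R^\star_{\rm fix}\;\le\;K\log(e|\A|T)\;\rho T\sigma(N).
\]
When $M=T$, the same bounds hold for $R^\star$.
\end{theorem}

\begin{theorem}[Converse for unrestricted policies]\label{thm:adaptive}
Let $\BB$ be a random family of gates with finitely many possible values, each having a certificate of level $z$. Suppose that $\Pr\{b\in\BB\}\ge0.99$ for every gate $b$ of mass at most $\beta$. Then
\[
R^\star\ge\frac{cD}{\ell\sqrt{\log(e+Tz)}}\;\rho T\sigma(Tz).
\]
\end{theorem}
Appendix~\ref{app:lower} derives both theorems from Proposition~\ref{prop:key}.

\subsection{Structured, diffuse and block reliability}
Let $\tau^\star=\min\{\sum_sx_s:x\ge0,\ \sum_{s\in C}x_s\ge1\text{ for all }C\in\C\}$.

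\begin{theorem}[Explicit rates for unrestricted policies]\label{thm:laws}
In each case below, for every kernel,
\[
R^\star=\widetilde\Theta\bigl(\rho T\sigma(N_0)\bigr),
\]
and Algorithm~\ref{alg} attains this rate. In case (b) the upper bound has an extra factor $\sqrt{\log(eH)}$. In case (c) the constants depend on $J$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{Long horizons.} The class is arbitrary, $M\le\tau^\star\mu_{\min}T$, and $N_0=M/\tau^\star$.
\item \emph{Dictionaries of matroids.} Here $\C=\C_1\cup\dots\cup\C_H$, where $\C_h$ is the set of bases of a matroid on $\Sset$. Let $\mathcal P_h=\operatorname{conv}\{\ind_C:C\in\C_h\}$ and
\[
\Phi_z(b,p)=\sum_{s:\,\mu(s)\ge z}\mu(s)b(s)p_s+\sum_{s:\,\mu(s)<z}\mu(s)b(s)p_s^2 .
\]
Then $N_0=T\sup\{z>0:\max_{\mu(b)\le\beta}\min_h\min_{p\in\mathcal P_h}\Phi_z(b,p)\ge z\}$.
\item \emph{Blocks.} Here $\mu$ is uniform on $[n]^J$, and $\C$ consists of all products $C_1\times\dots\times C_J$ of $m$-subsets of $[n]$. With $p=m/n$,
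\[
N_0=M\max\Bigl\{p^{2J},\ \max_{1\le i\le J}\frac{p^{2J-i}}{\max\{1,\,m(M/T)^{1/i}\}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}
Appendix~\ref{app:laws} gives a scan and a certificate for each case.

A single set is the only basis of a matroid. Case (b) therefore applies to \emph{every} class with $H=|\C|$, and determines $R^\star$ up to logarithms and $\sqrt{\log(e|\C|)}$. By Sauer's lemma, this settles all classes of bounded VC dimension.

For $J=1$, case (c) is Wu's diffuse class, with $\tau^\star=1/\rho$. It gives
\[
N_0=\max\bigl\{\rho^2M,\ \min\{\rho M,\ T/|\Sset|\}\bigr\}.
\]
For the rank-$d$ coordinate kernel, $\sigma(n)$ is $\min\{B,\sqrt{d/n}\}$ up to logarithms. The extreme values $M/\tau^\star$ and $M/(\tau^\star)^2$ of $N_0$ thus give the two audit scales of \cite{wu}. Between them lies a regime in which time is the bottleneck and extra labels do not help.

For $J=2$,
\[
N_0=\max\bigl\{p^4M,\ \min\{p^3M,\ p^2T/n\},\ \min\{p^2M,\ p\sqrt{TM}/n\}\bigr\}.
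\]
These terms correspond to the three methods in the introduction. If $m\le\sqrt n$ and $M\ge T/m^2$, then $N_0=m\sqrt{TM}/n^2$. In that range, doubling the horizon adds as many effective samples as doubling the budget.

\subsection{A consequence for combinatorial testing}
Let $\C$ now be any nonempty family of nonempty subsets of $[n]$. Consider testing $\mathcal N(0,I_n)$ against $\{\mathcal N(\theta\ind_C,I_n):C\in\C\}$. Let $\theta^\star$ be the infimum of the $\theta>0$ for which some randomized test has type~I error plus worst-case type~II error at most $1/2$. Define $\kappa$ as in Definition~\ref{def:scan}, with the Euclidean inner product and no gate.

\begin{theorem}[Scans are nearly optimal for every class]\label{thm:testing}
\[
\frac{c}{\sqrt{\kappa\log(en)}}\le\theta^\star\le\frac K{\sqrt\kappa}.
\]
A weighted maximum of linear statistics attains the upper bound.
\end{theorem}
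Appendix~\ref{app:testing} proves this by a recursion on overlap moments.

\subsection{Scope}
One case remains open. For an arbitrary class with large $\log|\C|$ and $\tau^\star\mu_{\min}T\ll M\ll T$, we determine $R^\star_{\rm fix}$ but do not prove that $R^\star$ has the same order. We know no class for which they differ by more than logarithms. Our results are statistical: scan lists may be exponentially long, and we make no claim of computational efficiency.

\begin{thebibliography}{99}\small
\bibitem{talagrand} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159, 1987.
\bibitem{trail} E. Arias-Castro, E. Cand\`es, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 2008.
\bibitem{abdl} L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. \emph{Ann. Statist.} 38, 2010.
\bibitem{cvz} C. Chekuri, J. Vondr\'ak, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. \emph{FOCS}, 2010.
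\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem{small} M. Talagrand. Are many small sets explicitly small? \emph{STOC}, 2010.
\bibitem{butucea} C. Butucea, Y. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} 19, 2013.
\bibitem{lm} G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{racz} M. R\'acz, B. Schiffer. Finding a planted clique by adaptive probing. arXiv:1903.12050, 2019.
\bibitem{lsw} T. Lattimore, C. Szepesv\'ari, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem{camilleri} R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. \emph{ICML}, 2021.
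\bibitem{cbm} Y. Efroni, N. Merlis, A. Saha, S. Mannor. Confidence-budget matching for sequential budgeted learning. \emph{ICML}, 2021.
\bibitem{fknp} K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.} 194, 2021.
\bibitem{elimelech} D. Elimelech, W. Huleihel. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069, 2025.
\bibitem{lee} D. Lee, F. Pernice, A. Rajaraman, I. Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723, 2025.
\bibitem{knight} P. Knight, J. Chhor. Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569, 2026.
\bibitem{huleihel} W. Huleihel. Fundamental limits of query-based subgraph detection. arXiv:2607.17118, 2026.
\bibitem{ma} C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
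\bibitem{wu} S. Wu. Gaussian process bandits for AI system optimization with selectively verified feedback. arXiv:2610.17760, 2026.
\bibitem{apv} P. Abdalla, G. Paouris, R. Vershynin. On the geometry of Gaussian mean shift detection. arXiv:2611.14264, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
Let $\lambda$ maximize $\log\det\Sigma$ over laws on $\A'$, where $\Sigma=V_\lambda+I/(nB^2)$. Put
\[
d=\operatorname{tr}(V_\lambda\Sigma^{-1}),\qquad g_a(x)=\phi(a)^\top\Sigma^{-1}\phi(x).
\]
First-order optimality gives $g_a(a)\le d$ on $\A'$, with equality on the support of $\lambda$. Since $V_\lambda\preceq\Sigma$ and $\Sigma^{-1}\preceq nB^2I$,
\[
\E_\lambda[g_a^2]\le d,\qquad\norm{\Sigma^{-1}\phi(a)}^2\le nB^2d.
\]
For $u=\ip{\phi}{\vartheta}\in\mathcal U$, it follows that
\[
|\E_\lambda[g_au]-u(a)|=\frac{|\phi(a)^\top\Sigma^{-1}\vartheta|}{nB^2}\le\sqrt{d/n}.
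\]
Each eigenvalue $y\in[0,n]$ of $nB^2V_\lambda$ satisfies
\[
\frac y{1+y}\le\log(1+y)\le\frac y{1+y}\,\bigl(1+\log(1+n)\bigr).
\]
The left inequality gives $d\le\gamma(n)$ and proves (i).

For (ii), take $\A'=\A$. The right inequality gives $d\ge\gamma(n)/(1+\log(1+n))$. It therefore suffices to obtain $\osc(u)\ge(D/6)\sqrt{d/n}$.

Suppose $d\ge8$. Draw $a\sim\lambda$ and put $u_a=g_a/\sqrt{nd}\in\mathcal U$. Then $u_a(a)=\sqrt{d/n}$. Since $g_a(x)=g_x(a)$, also $\E[u_a(x)^2]\le1/n$ for every $x$. Fix $x_0\in\A$. By Markov's inequality, $|u_a(x_0)|\le\frac12\sqrt{d/n}$ with probability at least $1/2$. Condition on this event and use $u=u_a/\sqrt2$. The second moments remain at most $1/n$, and $\osc(u)\ge\sqrt{d/(8n)}$.

Suppose $d<8$. Let $\vartheta$ have norm $\min\{B,n^{-1/2}\}$ and point along a diameter of $\phi(\A)$. Then $u^2\le1/n$. Since $d\le nB^2$, we have $\osc(u)=D\norm\vartheta\ge D\sqrt{d/(8n)}$.\hfill$\square$

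\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $\gamma=\gamma(N)$, $\sigma=\sigma(N)$ and $\alpha_w=\ip w{\ind_C}_b$. We will choose $K_2\ge2$. If $\eps_0>B$, the trivial bound $R_T\le2\rho BT$ suffices.

Otherwise $\log(1+NB^2)\le\gamma\le NB^2/4$. This forces $NB^2\ge1$, so $\gamma\ge\log2$. Consequently $\sigma\ge\sqrt{(\log2)/T}$, there are at most $L$ accuracy levels, and $M\ge N=\gamma/\sigma^2\ge6L$.

\textbf{Estimation.} We first analyze the policy without its audit cap. By \eqref{eq:transfer}, some filter has $\alpha_w^2\ge z_w$, except with probability $(3/4)^{4L}\le1/T$.

For $n$ i.i.d.\ variables with second moment at most $V$, and $\delta\le1/4$, median-of-means with $\lceil8\log(1/\delta)\rceil$ blocks has error at most $K\sqrt{V\log(1/\delta)/n}$ with probability at least $1-\delta$ \cite{lm}. If there are fewer samples than blocks, the estimate zero has the same guarantee.

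In a call to \texttt{Estimate}, put $\bar u(a)=\E_\lambda[g_au]$, so that $|\bar u-u|\le\sigma$ on $\A'$. The variable $w(S_t)g_a(X_t)Z_t/2$ has mean $\alpha_w\bar u(a)$ and second moment at most $\gamma/4$. For a filter in position $j$, use $\delta=1/(4j^2\lceil4L\rceil|\A|T^2)$. Then $\log(1/\delta)\le KL\log(ej)$. For a large enough $K_1$, each call satisfies
\begin{equation}\label{eq:est}
|\widehat m(w,a)-\alpha_w\bar u(a)|\le\eps\sqrt{z_w}/8\qquad\text{for all }w,a
\end{equation}
with conditional probability at least $1-T^{-2}$.

\textbf{Time and budget.} We have $n_\eps\le K\gamma L^2/(\nu\eps^2)=KT(L\sigma/\eps)^2$. For a large enough $K_2$, all calls together take at most $T/2$ rounds. Their audit count is dominated by a binomial variable of mean at most $M/2$. It reaches $M$ with probability at most $e^{-M/6}\le1/T$.

All failure events together have probability at most $3/T$. They contribute at most $6\rho B\le K\rho T\sigma$ to the expected regret. Assume from now on that none occurs.

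\textbf{Search.} Suppose $\norm u_\infty\ge\eps$ at accuracy $\eps$. Then $\max|\bar u|\ge\eps/2$, so a filter with $\alpha_w^2\ge z_w$ passes the test by \eqref{eq:est}. Hence $\norm u_\infty\le2\eps$ at every level the search reaches. If no filter is ever accepted, then $\norm u_\infty\le2\eps_0$.

If $w$ is accepted at accuracy $\eps$, then $\max|\bar u|\le3\eps$, and \eqref{eq:est} gives $3\eps\alpha_w\ge\eps\sqrt{z_w}/8$. Thus $\alpha_w\ge\sqrt{z_w}/24$.

\textbf{Elimination.} By \eqref{eq:est}, a maximizer of $\bar u$ on $\A'$ survives each phase. The best value of $u$ on $\A'$ therefore falls by at most $2\sigma$ per phase. Every survivor $a$ satisfies
\[
\max_{\A'}\bar u-\bar u(a)\le\frac{\eps\sqrt{z_w}}{2\alpha_w}\le12\eps .
\]
Hence $\max_\A u-u(a)\le12\eps+2L\sigma\le13\eps$.

In both stages, a round at accuracy $\eps$ costs at most $26\rho\eps$. A round after commitment costs at most $26\rho\eps_0$. Finally, $\sum_\eps n_\eps\eps\le KT\eps_0$, so $R_T\le K\rho T\eps_0$.\hfill$\square$

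\subsection{Proof of Proposition~\ref{prop:dual}}\label{app:dual}
Put $z=2\nu$. No random scan of mass at most $\beta$ covers every $C$ at rate $z$ with probability at least $1/4$. Only finitely many subfamilies of $\C$ can occur as the family covered by a scan. The minimax theorem therefore gives a prior $\pi$ under which every such scan covers mass less than $1/4$.

Fix $b$ and start with $\C_b=\C$. Suppose that some filter $w$ and integer $i\ge1$ satisfy
\[
\pi\{C\in\C_b:\ip w{\ind_C}_b^2\ge2zi\}\ge e^{-i}.
\]
Then delete these sets from $\C_b$ and record $(w,i)$. Repeat until no such pair exists. The process ends because $\C$ is finite.

The deleted families are disjoint, so at most $e^i$ records have second entry at most $i$. List the records in increasing order of that entry. A record $(w,i)$ in position $j$ has $\log(ej)\le i+1\le2i$. This scan covers every deleted set at rate $z$, and hence $\pi(\C_b)\ge3/4$.

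For any filter $w$, let $\xi=\ip w{\ind_C}_b$ under $\pi(\cdot\mid\C_b)$. Then $\Pr\{\xi^2\ge2zi\}\le\frac43e^{-i}$ for all integers $i\ge0$, so
\[
\E\,e^{\xi^2/(4z)}\le\tfrac43\sum_{i\ge0}e^{(i+1)/2-i}\le6.
\]
The inequality $y^r\le(r/(2e))^{r/2}e^{y^2}$ for $y\ge0$ gives $\E\xi^r\le6(zr)^{r/2}\le(72\nu r)^{r/2}$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}
\textbf{Stopping the signal.} The function $\bar b_t$ is determined before $S_t$ is drawn. From the first round in which it would leave $\BB$, set $v_t=0$, so that all further outcomes are fair. This changes neither $P_0$ nor the probability of the transcript event $F'=F\cup\mathcal X$ under any $C$. After this change, $\bar b_t\in\BB$ for all $t$. Let $Q$ be the joint law of $C\sim\pi$ and the modified transcript. We must show $Q(F')\le1.1P_0(F')+0.07$.

The likelihood ratio with respect to $P_0$ is
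\[
\Lambda_t(C)=\prod_{i\le t}\bigl(1+v_iZ_i\ind_C(S_i)\bigr).
\]
Let $G_t(C)$ indicate that $C$ is light for $\bar b_t$. It is nonincreasing in $t$. For $f:\C\to[0,\infty)$, define
\[
\pi(f)=\E_\pi f(C),\qquad W_t(f)=\E_\pi[f(C)G_t(C)\Lambda_t(C)].
\]
Since $|v_t|\le1/\ell\le0.01$,
\begin{equation}\label{eq:jump}
W_t(f)\le1.01\,W_{t-1}(f).
\end{equation}

\textbf{A replica inequality.} Let $x_t$ be the measure on $\Sset$ with $x_t(s)=\mu(s)\sum_{i\le t}v_i^2b_i(s)$. For fixed $C_1,\ldots,C_\ell$, we claim that
\begin{equation}\label{eq:super}
\prod_{i=1}^\ell\Lambda_t(C_i)\cdot\exp\Bigl(-\sum_{i\ne i'}x_t(C_i\cap C_{i'})\Bigr)
\end{equation}
is a $P_0$-supermartingale. The sum runs over ordered pairs. Indeed, for a fair sign $\zeta$, an integer $0\le n\le\ell$ and $|v|\le1/\ell$,
\[
\E(1+v\zeta)^n=1+\sum_{j\ge2\text{ even}}\binom njv^j
\le1+n(n-1)v^2\sum_{j\ge2\text{ even}}\frac1{j!}\le1+n(n-1)v^2.
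\]
Put $n_s=\sum_i\ind_{C_i}(s)$. In round $t$ the product of likelihood ratios is multiplied by a factor whose conditional mean is at most
\[
1+v_t^2\sum_s\mu(s)b_t(s)n_s(n_s-1)=1+\sum_{i\ne i'}(x_t-x_{t-1})(C_i\cap C_{i'}).
\]
Since $x_t$ is predictable and $1+y\le e^y$, the claim follows.

For $\pi(f)>0$, let $U_t(f)$ be the average of \eqref{eq:super} over independent $C_i$ with law $f\pi/\pi(f)$. It is a nonnegative supermartingale starting at $1$. If $W_t(f)>0$, consider the probability law on $\C$ proportional to $fG_t\Lambda_t\pi$. Let $p_{t,f}(s)$ be the probability that $s\in C$ under this law. Insert the factors $G_t(C_i)\le1$ into $U_t(f)$ and apply Jensen's inequality under $\ell$ copies of this law:
\[
U_t(f)\ge\Bigl(\frac{W_t(f)}{\pi(f)}\Bigr)^{\ell}\exp\Bigl(-\ell^2\sum_sx_t(s)p_{t,f}(s)^2\Bigr).
\]
Equivalently,
\begin{equation}\label{eq:replica}
W_t(f)\le\pi(f)\,U_t(f)^{1/\ell}\exp\Bigl(\frac{\norm{p_{t,f}}_{\bar b_t}^2}{10^6z\ell}\Bigr).
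\end{equation}

\textbf{Test functions.} For $r\ge1$ and $\mathbf s\in\Sset^r$, call $f_{\mathbf s}(C)=\prod_i\ind_C(s_i)$ a test function of order $r$. For each $s$, also call $C\mapsto\beta\rho^2\psi_C(s)$ a test function of order $1$. All these functions take values in $[0,1]$. Those with $\pi(f)=0$ have $W_t(f)=0$ and can be ignored.

Let $\tau$ be the first time at which $U_t(1)>100$, or $U_t(f)>e^{r\ell}$ for some $r$ and some test function $f$ of order $r$. Put $\tau=\infty$ if this does not happen by time $T$. Ville's maximal inequality gives
\begin{equation}\label{eq:ville}
P_0\{\tau\le T\}\le0.01+2\sum_{r\ge1}(|\Sset|e^{-\ell})^r\le0.02.
\end{equation}

\textbf{Induction on time.} We claim that for every $t\le T$ with $t<\tau$,
\begin{equation}\label{eq:inv}
W_t(1)\le1.06,\qquad W_t(f)\le e^{2r}\max\{\pi(f),e^{-r\ell}\}
\end{equation}
for all $r$ and all test functions $f$ of order $r$. This holds at $t=0$. Assume it at $t-1$, let $t<\tau$, and write $b=\bar b_t$.

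Let $w$ be a filter for $b$ and $q\ge1$ an integer. Expanding the power gives
\[
W_t\bigl(\ip w{\ind_C}_b^q\bigr)=\sum_{\mathbf s\in\Sset^q}W_t(f_{\mathbf s})\prod_{i=1}^q\mu(s_i)b(s_i)w(s_i).
\]
All terms are nonnegative, and only tuples admissible for $b$ contribute. By \eqref{eq:jump} and the induction hypothesis, $W_t(f_{\mathbf s})\le1.01e^{2q}(\pi(f_{\mathbf s})+e^{-q\ell})$. Moreover, $e^{-\ell}\ip w1_b\le\rho\sqrt\beta\le\sqrt z$. Condition (C2) now yields
\begin{equation}\label{eq:moment}
W_t\bigl(\ip w{\ind_C}_b^q\bigr)\le3e^{2q}(zq)^{q/2}.
\end{equation}
This holds on the current trajectory for all $w$ and $q$ simultaneously.

Let $f$ be a test function of order $r$, or let $f=1$ and $r=1$. Put $q=r\ell$. If $W_t(f)<e^{-q}$, the required bound holds. Otherwise write $p=p_{t,f}$. If $\norm p_b>0$, apply \eqref{eq:moment} to $w=p/\norm p_b$. Jensen's inequality and $f\le1$ give
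\[
\norm p_b=\frac{W_t(f\ip w{\ind_C}_b)}{W_t(f)}
\le\Bigl(\frac{W_t(\ip w{\ind_C}_b^q)}{W_t(f)}\Bigr)^{1/q}
\le3e^3\sqrt{zq}\le61\sqrt{zr\ell}.
\]
The exponential in \eqref{eq:replica} is therefore at most $e^{r/100}$. Since $t<\tau$, a test function satisfies $W_t(f)\le\pi(f)e^{r+r/100}$. For the constant function, $W_t(1)\le100^{1/100}e^{1/100}\le1.06$. This proves \eqref{eq:inv}.

\textbf{Discarded sets.} Put $\tau'=\min\{\tau,T\}$. If $G_{\tau'}(C)=0$, then
\[
\sum_{t\le\tau'}G_{t-1}(C)\sum_s\mu(s)(\bar b_t-\bar b_{t-1})(s)\,\psi_C(s)>1.
\]
The event $\{t\le\tau'\}$ and the function $\bar b_t$ are determined by time $t-1$. The $Q$-expectation of the left side is therefore
\[
\E_0\sum_{t\le\tau'}\sum_s\mu(s)(\bar b_t-\bar b_{t-1})(s)\,W_{t-1}\bigl(\psi_C(s)\bigr).
\]
By \eqref{eq:inv}, the last factor is at most $e^2\bigl(\E_\pi\psi_C(s)+e^{-\ell}/(\beta\rho^2)\bigr)$. The sum over $t$ then telescopes. Using (C1) and $\mu(\bar b_{\tau'})\le\beta$,
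\[
Q\{G_{\tau'}(C)=0\}\le e^2(1/200+e^{-100})\le0.04.
\]

\textbf{Change of measure.} The event $F''=F'\cup\{\tau\le T\}$ is determined by time $\tau'$. By \eqref{eq:jump} and \eqref{eq:inv}, $W_{\tau'}(1)\le1.1$. Together with \eqref{eq:ville}, this gives
\[
Q(F')\le0.04+\E_0[W_{\tau'}(1)\ind_{F''}]\le0.04+1.1\bigl(P_0(F')+0.02\bigr)\le1.1P_0(F')+0.07.
\]
This completes the proof.\hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:adaptive}}\label{app:lower}
\textbf{Unrestricted policies.} Put $n=4\cdot10^8Tz$. Draw $u'$ from Lemma~\ref{lem:kernel}(ii), and let $u=\pm u'/\ell$ with a fair sign. Then $u\in\mathcal U$ and $\norm u_\infty\le1/(2\ell)$. Draw $\BB$ independently, and draw $C$ from the prior of its certificate.

Run the policy under $P_0$, independently of $u$ and $\BB$. The budget gives $\E_0\sum_t\mu(b_t)\le M$. Since $\E[u(a)^2]\le1/(n\ell^2)$ for every $a$,
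\[
\E\Bigl[10^6z\ell^2\sum_tv_t^2\Bigr]\le0.01,\qquad\E[\mu(\bar b_T)]\le0.01\beta .
\]
Hence, with probability at least $0.98$,
\begin{equation}\label{eq:feasible}
10^6z\ell^2\sum_tv_t^2\le1\qquad\text{and}\qquad\mu(\bar b_T)\le\beta.
\end{equation}
On this event $\bar b_T$ is a gate of mass at most $\beta$. It is independent of $\BB$, so $\bar b_T\in\BB$ with probability at least $0.97$. Since $\bar b_t\le\bar b_T$, the average of $P_0(\mathcal X)$ is at most $0.03$.

Let $F_u$ be the event $\sum_t[\max u-u(X_t)]<T\osc(u)/2$. For any action sequence, the sums for $u$ and $-u$ add up to $T\osc(u)$. Thus $F_u$ and $F_{-u}$ are disjoint, and the average of $P_0(F_u)$ is at most $1/2$. By Proposition~\ref{prop:key}, the average of $P_{C,u}(F_u)$ is at most $1.1\cdot0.53+0.07<2/3$. The Bayes regret is therefore at least
\[
\frac{\rho T}6\cdot\frac{D\sigma(n)}{6\ell\sqrt{1+\log(1+n)}}.
\]
Applying \eqref{eq:scale} proves Theorem~\ref{thm:adaptive}.

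\textbf{Fixed-gate policies.} Take $z=72\nu$, draw $u$ as above, and draw $C$ from the prior $\pi$ of Proposition~\ref{prop:dual}. Condition on the policy's gate $b$, which is independent of $(C,u)$. Put $b^\circ=\min\{1,\beta/\mu(b)\}\,b$, with $b^\circ=0$ if $b=0$. Let $\BB=\{b':b'\le b^\circ\}$.

By \eqref{eq:transfer} with $y=1$, the prior $\pi(\cdot\mid\C_{b^\circ})$ with zero charges is a certificate of level $z$ for $\BB$. The function $\bar b_T$ is a multiple of $b$, so \eqref{eq:feasible} implies $\bar b_T\le b^\circ$. The preceding argument gives the same bound on the Bayes regret under this conditional prior.

Regret is nonnegative and $\pi(\C_{b^\circ})\ge3/4$. Three quarters of the bound therefore holds under $\pi$, which does not depend on $b$. Averaging over $b$ and using \eqref{eq:scale} gives the lower bound in Theorem~\ref{thm:fixed}. The upper bound is Theorem~\ref{thm:upper}.\hfill$\square$

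\subsection{Proof of Theorem~\ref{thm:laws}}\label{app:laws}
Put $\nu_0=N_0/T$. In each case we show that $\nu\ge\nu_0$ up to one logarithm, and we verify the hypothesis of Theorem~\ref{thm:adaptive} at level $O(\nu_0)$. Theorems~\ref{thm:upper} and~\ref{thm:adaptive}, with \eqref{eq:scale}, then finish the proof.

\textbf{A sufficient condition for (C2).} Suppose that numbers $q(s\mid A)\ge0$, indexed by states $s$ and sets $A\subseteq\Sset$, satisfy
\begin{equation}\label{eq:pin}
\pi\{C\ni s_1,\ldots,s_r\}\le\prod_{i=1}^rq(s_i\mid\{s_1,\ldots,s_{i-1}\}),\qquad
\norm{q(\cdot\mid A)}_b^2\le z(1+|A|).
\end{equation}
The second inequality is required only for $b\in\BB$ and for $A$ contained in a light set. Prefixes of admissible tuples are admissible. Summing over $s_r,s_{r-1},\ldots,s_1$ in turn and using Cauchy--Schwarz bounds the sum in (C2) by $\prod_{i\le r}\sqrt{zi}\le(zr)^{r/2}$.

\textbf{Case (a).} Normalize an optimizer for $\tau^\star$ to a probability law, and draw $h=\lceil\tau^\star\rceil$ independent states from it. They hit any given $C$ with probability at least $1-1/e$. Set $\mu(s)b(s)=\beta/h\le\mu_{\min}$ on the drawn states and $b=0$ elsewhere. Their normalized indicators form a scan with rate $\beta/(h\log(eh))$. Also $1\le\tau^\star\le1/\rho$, since $\mu/\rho$ is feasible.

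For the converse, linear programming duality gives a random $C$ with $\Pr\{s\in C\}\le1/\tau^\star$ for all $s$. Let $z=100\beta/\tau^\star\ge\beta\rho^2$ and $\BB=\{b:\mu(b)\le\beta,\ \norm{\ind_C}_b^2\le z\}$. Markov's inequality gives $\Pr\{b\in\BB\}\ge0.99$ whenever $\mu(b)\le\beta$. The point mass at $C$, with zero charges, is a certificate of level $z$.

\textbf{Case (b): the scan.} The constant gate shows that $\nu_0\ge\beta\rho^2$, and clearly $\nu_0\le\beta$. Choose $z\ge\nu_0/2$ and a gate $b$ of mass at most $\beta$ with $\Phi_z(b,p)\ge z$ on every $\mathcal P_h$. Let $\mathsf F=\{s:\mu(s)\ge z\}$.

Define a random gate $b'$ equal to $b$ outside $\mathsf F$. For each $s\in\mathsf F$, independently set $b'(s)=z/\mu(s)$ with probability $\min\{1,\mu(s)b(s)/z\}$, and set $b'(s)=0$ otherwise. Then $\E\mu(b')\le\beta$.

Suppose that $\sum_{s\in C\cap\mathsf F}\mu(s)b(s)\ge z/2$. Some state of $C\cap\mathsf F$ is then selected with probability at least $1-e^{-1/2}>0.39$. Its normalized indicator $w$ has $\ip w{\ind_C}_{b'}^2=z$.

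Otherwise, for some $h$, the vector $\ind_C$ lies in the compact convex set
\[
\mathcal P_h'=\Bigl\{p\in\mathcal P_h:\sum_{s\in\mathsf F}\mu(s)b(s)p_s\le z/2\Bigr\}.
\]
On this set $\norm{p\ind_{\mathsf F^c}}_b^2\ge z/2$. Let $p^h$ minimize this quantity, and let $w_h$ be $p^h\ind_{\mathsf F^c}$ normalized. First-order optimality gives $\ip{w_h}p_{b'}\ge\sqrt{z/2}$ for all $p\in\mathcal P_h'$.

These filters number at most $H+|\Sset|$. With probability at least $7/8$ we have $\mu(b')\le8\beta$. Use the gate $b'/8$ in that case and the zero gate otherwise. Since $0.39-1/8>1/4$, \eqref{eq:transfer} gives
\[
\nu\ge\frac{z}{16\log(e(H+|\Sset|))}.
\]

\textbf{Case (b): the certificate.} Now take $z=2\nu_0$ and redefine $\mathsf F$ accordingly. The function $\Phi_z$ is linear in $b$ and continuous in $p$. By the minimax theorem, there is a random $p\in\bigcup_h\mathcal P_h$ with $\E\Phi_z(b,p)\le z$ for all gates of mass at most $\beta$. By Carath\'eodory's theorem, it can be taken finitely supported. Let $\BB=\{b:\mu(b)\le\beta,\ \Phi_z(b,p)\le100z\}$. Each gate of mass at most $\beta$ lies in $\BB$ with probability at least $0.99$.

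We use the swap rounding theorem \cite{cvz}. It states that each point $p$ of a matroid base polytope is the mean of a random basis $C$ with $\Pr\{A\subseteq C\}\le\prod_{s\in A}p_s$ for all $A$. Let $\pi$ be this law, and put $\psi_C=\ind_{C\cap\mathsf F}/(20000z)$. These charges are at most $1/(\beta\rho^2)$ and satisfy (C1).

Take $q(s\mid A)=1$ for $s\in A$ and $q(s\mid A)=p_s$ otherwise. If $A$ lies in a light set, then
\[
\norm{q(\cdot\mid A)}_b^2\le\norm p_b^2+\sum_{s\in A\cap\mathsf F}\mu(s)b(s)+\sum_{s\in A\setminus\mathsf F}\mu(s)
\le100z+20000z+|A|z.
\]
Thus \eqref{eq:pin} holds at level $20100z$.

\textbf{Case (c): the scan.} The constant scan has rate $\beta p^{2J}$. Fix $1\le i\le J$, and put
\[
h=\max\{1,m\beta^{1/i}\},\qquad g=\min\{n,\lceil8Jh/p\rceil\},\qquad y=\beta\Bigl(\frac m{9Jh}\Bigr)^i\le1.
\]
Draw independent uniform $g$-subsets $\Gamma_1,\ldots,\Gamma_i$ of $[n]$. Let $b=y$ on $\Gamma_1\times\dots\times\Gamma_i\times[n]^{J-i}$ and $b=0$ elsewhere. Since $g/n\le9Jh/m$, its mass is at most $\beta$.

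If $g=n$, then $|\Gamma_l\cap C_l|=m\ge\lceil h\rceil$. Otherwise $|\Gamma_l\cap C_l|$ is hypergeometric, with mean at least $8Jh$ and variance at most its mean. By Chebyshev's inequality, it is below $\lceil h\rceil$ with probability at most $1/(2J)$. So with probability at least $1/2$, all $i$ intersections have size at least $\lceil h\rceil$.

List the normalized indicators of all sets $A_1\times\dots\times A_i\times[n]^{J-i}$ with $A_l\subseteq\Gamma_l$ and $|A_l|=\lceil h\rceil$. Every position $j$ in this list has $\log(ej)\le2Jh\log(en)$. When $A_l\subseteq C_l$ for all $l\le i$, the corresponding filter satisfies
\[
\ip w{\ind_C}_b^2=y\,(\lceil h\rceil/n)^ip^{2(J-i)}\ge\beta p^{2J-i}/(9J)^i.
\]
Maximizing over $i$ gives $\nu\ge\nu_0/(2J(9J)^J\log(en))$.

\textbf{Case (c): the certificate.} Let $\BB$ contain all gates of mass at most $\beta$, let $\pi$ be uniform, and put
\[
\psi_C(s)=\frac1{200\cdot2^J\beta}\sum_{I\subseteq[J]}p^{-|I|}\,\ind\{s_l\in C_l\text{ for all }l\in I\}.
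\]
These charges are at most $1/(\beta\rho)$. They have mean $1/(200\beta)$ at each state, so (C1) holds.

Let $A_l$ be the $l$th coordinate projection of $A$. Since $\pi\{A\subseteq C\}\le\prod_lp^{|A_l|}$, the first part of \eqref{eq:pin} holds with $q(s\mid A)=p^{\#\{l:\,s_l\notin A_l\}}$. Suppose $A$ lies in a light set. Group the states by $I=\{l:s_l\in A_l\}$. The gate mass of each group is bounded both by its probability and through lightness, so
\[
\norm{q(\cdot\mid A)}_b^2\le\sum_{I\subseteq[J]}p^{2(J-|I|)}\min\bigl\{(|A|/n)^{|I|},\ 200\cdot2^J\beta p^{|I|}\bigr\},
\]
with $0^0=1$. The term $I=\varnothing$ is at most $200\cdot2^J\beta p^{2J}$. For $i\ge1$,
\[
\min\{(|A|/n)^i,\beta p^i\}=\beta p^i\min\Bigl\{1,\frac{|A|}{m\beta^{1/i}}\Bigr\}^i
\le\frac{\beta p^i(1+|A|)}{\max\{1,m\beta^{1/i}\}}.
\]
Thus \eqref{eq:pin} holds at level $200\cdot4^J\nu_0\ge\beta\rho^2$.\hfill$\square$

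\subsection{Proof of Theorem~\ref{thm:testing}}\label{app:testing}
\textbf{The test.} Draw ten independent lists with rate $\kappa/2$. Given the observation $X$, reject if $\ip{w_j}X\ge4\sqrt{\log(ej)}$ for some position $j$ of some list. The type~I error is at most $10\sum_j(ej)^{-8}<0.01$. If $\theta\ge8\sqrt{2/\kappa}$, the statistic of a covering filter has mean at least $8\sqrt{\log(ej)}$. The type~II error is then at most $(3/4)^{10}+e^{-8}<0.06$.

\textbf{The converse.} The proof of Proposition~\ref{prop:dual} does not use equality of the set sizes. With the Euclidean inner product, it gives a prior such that $\E\ip w{\ind_C}^q\le(72\kappa q)^{q/2}$ for all unit vectors $w\ge0$ and integers $q\ge1$. The constant filter shows that $\kappa\ge1/n$.

For a tuple $\mathbf s$, let $p_{\mathbf s}$ be the prior probability that $C$ contains all its entries. For independent $C,C'$ from the prior, put
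\[
m_r=\E|C\cap C'|^r=\sum_{\mathbf s\in[n]^r}p_{\mathbf s}^2
=\sum_{\mathbf s\in[n]^{r-1}}p_{\mathbf s}^2\,\bigl\lVert\E[\ind_C\mid\mathbf s\subseteq C]\bigr\rVert^2\qquad(r\ge1),
\]
and $m_0=1$. Let $q=r\lceil\log(en)\rceil$. The tuples with $p_{\mathbf s}<e^{-q}$ contribute at most $n^re^{-2q}\le n^{-r}\le\kappa^r$ to the last sum. For any other tuple, let $w$ be the unit vector along $\E[\ind_C\mid\mathbf s\subseteq C]$. Jensen's inequality gives
\[
\bigl\lVert\E[\ind_C\mid\mathbf s\subseteq C]\bigr\rVert\le\bigl(\E\ip w{\ind_C}^q/p_{\mathbf s}\bigr)^{1/q}\le e\sqrt{72\kappa q}.
\]
With $y=72e^2\kappa\lceil\log(en)\rceil$, we obtain $m_r\le yr\,m_{r-1}+y^r$. By induction, $m_r\le r!\,(2y)^r$.

The $\chi^2$ divergence of the mixture from the null is $\E e^{\theta^2|C\cap C'|}-1\le\sum_{r\ge1}(2y\theta^2)^r$. This is less than $1$ when $\theta^2<1/(4y)$. The total variation distance is then less than $1/2$, so the two errors of every test sum to more than $1/2$.\hfill$\square$

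\end{document}
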